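\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\qed}{\hfill$\Box$}
\newcommand{\pr}{\mathsf{P}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Hn}{\mathcal{H}_{0}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Phase Transitions in Large Scale $t$-tests without Independence:
Explicit Limits and the Sharp Range of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Benjamini--Hochberg (B-H) method is often applied to $m$ Student's $t$
statistics, computed from $n$ observations and calibrated by $N(0,1)$ or
$t_{n-1}$. Liu and Shao described its false discovery rate (FDR) for independent
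coordinates with four moments and $\log m=o(n^{1/2})$, and found a phase
transition at $\log m\asymp n^{1/3}$. When only the correlations are restricted,
their theory stops below $\log m=n^{3/23}$. We prove that a correlation condition
can replace independence in the whole range of their main theorem. More
generally, $q$ moments, $2<q\le6$, suffice for $\log m=o(n^{1-2/q})$; beyond
$n^{1/2}$ we also require the standardized null laws to be symmetric or bounded
in number. The range is sharp for every $q$, and further moments do not enlarge
it. At $\log m\asymp n^{2/3}$ there are uncorrelated, exactly normal coordinates
for which almost all discoveries are false with positive probability. We also
obtain deterministic limits of the false discovery proportion at the skewness
transition $n^{1/3}$ and at a kurtosis transition $n^{1/2}$. Under independence,
the FDR formula needs no condition on the signals.
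\end{abstract}

\section{Introduction}

Screening a large number of features for nonzero means leads to the tests
\[
H_{0i}:\ \mu_i=0\quad\mbox{against}\quad H_{1i}:\ \mu_i\ne0,\qquad 1\le i\le m.
\]
Here $(X_1,\ldots,X_m)$ has means $\mu_i$ and variances $\sigma_i^2\in(0,\infty)$,
and we observe $n$ independent copies $(X_{k1},\ldots,X_{km})$. Let
$T_i=\sqrt n\,\bar X_i/\hat s_i$, where $\bar X_i$ and $\hat s_i^2$ are the sample
mean and the unbiased sample variance ($0/0=0$). The p-values are $p_i=G(|T_i|)$,
where $G$ is one of
\[
G_\Phi(t)=2-2\Phi(t),\qquad G_\Psi(t)=\pr(|t_{n-1}|\ge t).
\]
For a fixed $\alpha\in(0,1)$, the method of Benjamini and Hochberg (1995) rejects
the hypotheses with the $R$ smallest p-values, where
$R=\max\{0\le j\le m:p_{(j)}\le\alpha j/m\}$ and $p_{(0)}=0$. The false discovery
proportion (FDP) is the number of false rejections divided by $R\vee1$, and
$\FDR=\ep\,\FDP$.

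For non-normal data these p-values are approximations, and they are used at levels
as small as $\alpha/m$. Fan, Hall and Yao (2007) studied the effect on the
family-wise error rate. The corresponding result for the FDR is the main theorem
of Liu and Shao (2014, Theorem 2.1 and Corollary 2.1; we use the numbering of the
arXiv version). It assumes independent coordinates, bounded fourth moments,
$\log m=o(n^{1/2})$ and a diverging number of strong signals. It expresses the FDR
through the null skewnesses and the random B-H threshold. It follows that the FDR
is controlled when $\log m=o(n^{1/3})$. For skewed data with sparse signals, it
exceeds $\alpha$ when $\log m\ge c_0n^{1/3}$ and tends to one when
$\log m/n^{1/3}\to\infty$. The published version also treats the FDP. Chang, Shao
and Zhou (2016) obtained the same transition for two samples.

Coordinates are rarely independent in practice, and it is more natural to restrict
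only their correlations. Under such a condition, Theorem 4.1 of Liu and Shao (2014)
requires $\log m=O(n^\zeta)$ with $\zeta<3/23$. To reach $o(n^{1/3})$ it assumes
that most pairs of coordinates are exactly independent. Among recent results, Wei
(2026) studies the B-H method under Gaussian dependence. Wu, Guo and Zhou (2026)
approximate the tail of the maximum of dependent self-normalized sums at thresholds
$o(n^{1/6})$, which is below the transition. Das (2026) proves a Gaussian
approximation over rectangles for $\log m=o(n^{1/2})$, assuming that all joint
third moments vanish, together with spectral and Cram\'er conditions. We know of no
result that describes the FDP at or beyond the transition from the marginal laws
and the correlations alone.

This paper gives such a description, and improves the main theorem of Liu and Shao
in four ways.
\begin{itemize}
\item Independence is replaced by a condition on the null correlations. With four
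moments the range remains $\log m=o(n^{1/2})$, so the exponent $3/23$ becomes $1/2$.
Nothing is assumed about mixed moments of higher order.
\item With $q\in(2,6]$ moments the range is $\log m=o(n^{1-2/q})$, under an
additional condition on the marginal laws beyond $n^{1/2}$. Each of these ranges is
sharp, and $n^{2/3}$ cannot be passed even with normal marginals.
\item At the transition the FDP has an explicit deterministic limit, which reaches
one at a \emph{finite} value of $\log m/n^{1/3}$. For unskewed data there is a
second transition at $n^{1/2}$, where the two calibrations behave differently.
\item Under independence, the condition on the signals is removed.
\end{itemize}

The wide range comes from a cancellation. The tail of a $t$ statistic is governed
by products of the factors
\begin{equation}\label{cancel}
e^{u-u^2/2}=1+u-u^3/3+\cdots,
\end{equation}
where $u$ is a standardized observation multiplied by
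$\lambda\asymp\sqrt{\log m/n}$. There is no quadratic term. A Bessel inequality
shows that the linear term of one coordinate is nearly orthogonal to the remainder
of another, for most pairs. What is left is the covariance of two cubic terms, with
total effect $n\lambda^6\asymp(\log m)^3/n^2$. This may tend to zero arbitrarily
slowly, so a union bound over the possible B-H thresholds is not available. We
control the increments between consecutive thresholds instead.

Section 2 states the main theorem and the explicit limits. Section 3 shows that the
range of the dimension is sharp. All proofs are in Section 4.

\section{Main results}

\subsection{Robustness against dependence}

Limits are taken as $n\to\infty$ and $m=m_n\to\infty$, and the population may
depend on $n$. Put $Y_i=(X_i-\mu_i)/\sigma_i$, $r_{ij}=\ep Y_iY_j$,
$\Hn=\{i:\mu_i=0\}$, $m_0=|\Hn|$, $m_1=m-m_0$, and
\[
m_*=\mathrm{Card}\{i:|\mu_i|/\sigma_i\ge4\sqrt{\log m/n}\}.
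\]
The B-H threshold is $\hat t=G^{-1}(\alpha(R\vee1)/m)$. Let $L=2\sqrt{\log m}$,
$\Lambda=L/\sqrt n$, and
\[
\kappa_{ji}=\ep Y_i^jI\{|\Lambda Y_i|\le1\}\quad(j=3,4,5),\qquad
d_i=\frac{\kappa_{3i}}2+\frac{\kappa_{3i}^3}8-\frac{\kappa_{3i}\kappa_{4i}}6
+\frac{\kappa_{5i}}{20}.
\]
Set $\nu=6$ if $G=G_\Phi$ and $\nu=3$ if $G=G_\Psi$, and define
\[
K_i(t)=\exp\Big(\frac{(\nu-\kappa_{4i})t^4}{12n}\Big)
\cosh\Big(\frac{\kappa_{3i}t^3}{3\sqrt n}-\frac{d_it^5}{n^{3/2}}\Big),\qquad
\Pi(t)=\frac\alpha m\sum_{i\in\Hn}K_i(t).
\]
Our conditions involve only the null coordinates.

\begin{itemize}
\item[\bf(C1).] There are constants $0<r<1$, $0\le\rho<(1-r)/(1+r)$ and a sequence
$k_m=o(1/\log m)$ such that $|r_{ij}|\le r$ for distinct $i,j\in\Hn$, and
$|r_{ij}|>k_m$ for only $O(m^{1+\rho})$ pairs $(i,j)\in\Hn^2$.
\item[\bf(C2).] $n\max_{i\in\Hn}\ep\min\{(\Lambda Y_i)^2,(\Lambda Y_i)^6\}\to0$.
\item[\bf(C3).] One of the following holds: (a) $\max_{i\in\Hn}\kappa_{4i}L^4/n=O(1)$;
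(b) each null $Y_i$ is symmetric; (c) the number of distinct laws among the null
$Y_i$ is bounded.
\end{itemize}

Condition (C1) is weaker than the condition of the same name in Liu and Shao (2014).
Condition (C2) holds if
\begin{equation}\label{mom}
\max_{i\in\Hn}\ep|Y_i|^q=O(1)\quad\mbox{and}\quad\log m=o(n^{1-2/q})
\quad\mbox{for some }2<q\le6.
\end{equation}
If (\ref{mom}) holds with $q\le4$, then (C3)(a) is automatic, because
$\kappa_{4i}L^4/n\le n\Lambda^q\ep|Y_i|^q$.

\begin{theorem}\label{main}
Assume (C1)--(C3), and let $G$ be $G_\Phi$ or $G_\Psi$.
\begin{itemize}
\item[(i).] For every $b_m\to\infty$, $\{\FDP-\Pi(\hat t)\}I\{R\ge b_m\}\to0$ in
probability. In particular, if $R\to\infty$ in probability, then
$\FDP-\Pi(\hat t)\to0$ in probability and
\begin{equation}\label{fdr}
\FDR=\ep\min\{1,\Pi(\hat t)\}+o(1).
\end{equation}
We have $R\to\infty$ in probability if $m_*\to\infty$ and the $Y_i^2$ of the
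coordinates counted by $m_*$ are uniformly integrable.
\item[(ii).] If the null coordinates are independent of each other and of the vector
of non-null coordinates, then (\ref{fdr}) holds with no condition on $R$ or on the
signals.
\end{itemize}
\end{theorem}

Under (\ref{mom}) with $q=4$, we have uniformly in $t\le L$ that
\[
\Pi(t)=(1+o(1))\frac\alpha m\sum_{i\in\Hn}\cosh\Big(\frac{t^3\ep Y_i^3}{3\sqrt n}\Big);
\]
see (\ref{elem}) below. Each part of Theorem \ref{main} therefore contains Theorem
2.1 of Liu and Shao (2014). (The factor $1/3$ is absent from the statement in their
arXiv version, but appears in its proof.) Part (i) also contains their Theorem
4.1(i). As another example, suppose that the null $Y_i$ are symmetric with kurtosis
$3$ and bounded sixth moments, and that $R\to\infty$. Under (C1), the $t_{n-1}$
calibration then gives $\FDP=\alpha m_0/m+o_{\pr}(1)$ whenever $\log m=o(n^{2/3})$.

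\medskip\noindent{\bf Remark.} We do not know whether (C3) can be dropped. We also
do not claim (\ref{fdr}) for dependent coordinates when $R$ stays bounded.

\subsection{Explicit limits and phase transitions}

The random threshold can be eliminated at the critical scales. For $v\ge0$, let
\[
\Gamma_3(v)=\frac\alpha m\sum_{i\in\Hn}\cosh\Big(\frac{(2v)^{3/2}\ep Y_i^3}{3}\Big),
\qquad
\Gamma_4(v)=\frac\alpha m\sum_{i\in\Hn}\exp\Big(\frac{(\nu-\ep Y_i^4)v^2}{3}\Big).
\]

\begin{corollary}\label{cor}
Let $q\in\{3,4\}$, $\ell_n=n^{1-2/q}$ and $0\le c_0<\infty$. Assume (C1), and that
the $|Y_i|^q$, $1\le i\le m$, are uniformly integrable. If $q=4$, assume also that
$\ep Y_i^3=0$ for $i\in\Hn$.
\begin{itemize}
\item[(i).] If $m_*\to\infty$, and $\log(m/m_1)/\ell_n$ and $\log(m/m_*)/\ell_n$ both
tend to $c_0$, then $\FDP-\min\{1,\Gamma_q(c_0)\}\to0$ in probability.
\item[(ii).] If $\log(m/(m_1\vee1))\ge c_0\ell_n$ and $\liminf\Gamma_q(c_0)>1$, then
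$\FDP\to1$ in probability.
\item[(iii).] Under the independence assumption of Theorem \ref{main}(ii), if
$\log m/\ell_n\to c_0$ and $\log(m_1\vee1)=o(\ell_n)$, then
$\FDR-\min\{1,\Gamma_q(c_0)\}\to0$.
\end{itemize}
\end{corollary}

Part (ii) needs neither signals nor an upper bound on $m$. Suppose that
$\log(m_1\vee1)=o(n^{1/3})$ and $\tau=\liminf m_0^{-1}\sum_{i\in\Hn}|\ep Y_i^3|>0$.
By (ii) and Jensen's inequality, the FDP tends to one as soon as
\[
\liminf\frac{\log m}{n^{1/3}}>c^*:=\frac12\Big(\frac{3\,\mathrm{arccosh}(1/\alpha)}{\tau}\Big)^{2/3}.
\]
Corollary 2.1 of Liu and Shao (2014) draws this conclusion only when the ratio
diverges. When the null skewnesses are equal, (i) and (iii) show that $c^*$ is exact.

For unskewed data with common kurtosis, the limit at $\log m\sim c_0n^{1/2}$ is
$\min\{1,\alpha\exp((\nu-\ep Y_i^4)c_0^2/3)\}$. Thus, for kurtosis strictly between
$3$ and $6$, the $t_{n-1}$ calibration is conservative while the normal calibration
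loses control.

\section{Failure under dependence beyond the range}

The next result shows that $o(\cdot)$ in (\ref{mom}) cannot be replaced by
$O(\cdot)$, however small the constant.

\begin{theorem}\label{sharp}
Let $2<q\le6$, $c_0>0$, $\log m\sim c_0n^{1-2/q}$ and $G=G_\Psi$. There are
populations for which $Y_1,\ldots,Y_m$ are uncorrelated, symmetric and identically
distributed, $\ep|Y_1|^q=O(1)$, $m_*=m_1=\lfloor\log m\rfloor$ for large $n$, and
$\sup_{t\le L}\Pi(t)\le\alpha+o(1)$, and yet, for some $p_0>0$,
\[
\liminf\pr(\FDP>1-\iota)\ge p_0\qquad\mbox{for every }\iota>0.
\]
If $q=6$, every $Y_i$ is exactly $N(0,1)$. If $q<6$, then also
$\liminf\pr(|\FDP-\alpha|<\iota)\ge e^{-1}$, so the FDP has no deterministic limit.
\end{theorem}

For $q=6$ the null p-values in Theorem \ref{sharp} are exactly uniform, and the
population has the same marginal laws and correlations as a vector of independent
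normal variables. So $\log m\asymp n^{2/3}$ is a third transition, caused by
dependence alone.

\section{Proof of Main Results}

Let $N(t)=\sum_{i\in\Hn}I\{|T_i|\ge t\}$. As in Liu and Shao (2014), the results
rest on a uniform law of large numbers for $N(t)$. For use in Corollary \ref{cor},
we prove it for an arbitrary sequence $L\to\infty$ with $L\le2\sqrt{\log m}$. The
quantities $\Lambda,\kappa_{ji},K_i,\Pi$ and condition (C2) then refer to this $L$.

\begin{proposition}\label{lln}
Assume (C1) and (C2).
\begin{itemize}
\item[(i).] $\pr(|T_i|\ge t)=(1+o(1))G(t)K_i(t)$ uniformly in $i\in\Hn$ and
$0\le t\le L$.
\item[(ii).] If $\bar t\le L$, $mG(\bar t)\to\infty$ and
\begin{equation}\label{env}
\frac1m\sum_{i\in\Hn}\max_{0\le t\le\bar t}K_i(t)=O(1),
\end{equation}
then $\sup_{0\le t\le\bar t}|\alpha N(t)/(mG(t))-\Pi(t)|\to0$ in probability.
\end{itemize}
\end{proposition}

Part (ii) is the main new step. Part (i) is an expansion of a familiar kind: see
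Wang (2005) for the cubic term, Sang and Ge (2017) for the quartic term, and Jing,
Shao and Zhou (2004) for the saddlepoint approximation. We derive it along the way.
The linearization and the truncation in Lemma \ref{lin} follow the method of Shao
(1997, 1999) and Jing, Shao and Wang (2003).

Below, $C$ and $c$ are positive constants. Estimates hold for large $n$, uniformly in
all indices and variables in the stated ranges.

\subsection{Two lemmas}

Put $\epsilon^4=\max_{i\in\Hn}\ep Y_i^2(1\wedge|\Lambda Y_i|)^4$. Condition (C2) says
that $L^2\epsilon^4\to0$. Choose $\eta=\eta_n\to0$ with
\[
\eta\ge1/L,\qquad L\epsilon^2\le\eta^2,\qquad L^2k_m\le\eta^2.
\]
By H\"older's inequality, for $i\in\Hn$,
\begin{equation}\label{holder}
\ep Y_i^2(1\wedge|\Lambda Y_i|)^j\le\epsilon^j\quad(0\le j\le4),\qquad
|\kappa_{ji}|\Lambda^{j-2}\le\epsilon^{j-2}\quad(j=3,4,5).
\end{equation}
We have $\ep Y_i^2I\{|\Lambda Y_i|\le1\}\ge1-\epsilon^4\ge1/2$. Hence
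$\kappa_{4i}\ge1/4$ and $\epsilon^4\ge\Lambda^4/8$. Since also
$\kappa_{3i}^2\le\kappa_{4i}$, we get
\begin{equation}\label{elem}
\Lambda\le2\epsilon,\quad L=o(n^{1/3}),\quad|d_i|\Lambda\le C\kappa_{4i},\quad
|(\log K_i)'(t)|\le C\epsilon t\quad(t\le L).
\end{equation}
If $f$ is the density of $t_{n-1}$, the derivative of $t^{-1}(1+t^2/(n-1))f(t)$ is
$-(1+t^{-2})f(t)$. Therefore, for $t\to\infty$ and $t=o(\sqrt n)$,
\begin{equation}\label{student}
G_\Psi(t)\sim\sqrt{2/\pi}\;t^{-1}\big(1+t^2/(n-1)\big)^{-n/2}.
\end{equation}
For both calibrations it follows that, when $t\to\infty$ and $t\le L$,
\begin{equation}\label{G}
G(t)\sim\sqrt{2/\pi}\;t^{-1}\exp\{-t^2/2+(6-\nu)t^4/(12n)\}.
\end{equation}

We first dispose of bounded $t$. Lindeberg's condition holds uniformly, since
$\ep Y_i^2I\{|Y_i|>\sqrt n/L\}\le\epsilon^4$. Thus the null $T_i$ are asymptotically
$N(0,1)$, and $(T_i,T_j)$ is asymptotically $N(0,I_2)$ along any sequence of null
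pairs with $|r_{ij}|\le k_m$. By (C1), the variance of $N(t)/m$ tends to zero for
fixed $t$. By monotonicity and (\ref{elem}), both conclusions of Proposition
\ref{lln} hold on $[0,t_0]$ for each fixed $t_0$. They therefore hold on $[0,t_0]$
for some $t_0=t_0(n)\to\infty$. From now on $t_0\le t\le L$, and we use the variable
\[
x=x(t)=t\{n/(n-1+t^2)\}^{1/2},\qquad x\le t,\quad x/t\to1.
\]
Write $\nabla=x\,\partial/\partial x$. The notation $f=O^*(g)$ means
$|f|+|\nabla f|\le Cg$.

To treat both tails together, let $a=(i,\pm)$ range over $\Hn\times\{+,-\}$, and put
$Y_a=\pm Y_i$. Define the sample $Y_{ka}$ and $T_a,\kappa_{ja},d_a,r_{ab}$
accordingly. Then $K_i(t)$ is the average over the two signs of
\[
\omega_a(x)=\exp\Big(\frac{(\nu-\kappa_{4a})t^4}{12n}
-\frac{\kappa_{3a}t^3}{3\sqrt n}+\frac{d_at^5}{n^{3/2}}\Big),\qquad
\log\omega_a=O^*(\epsilon x^2).
\]
Let $\xi(u)=u-u^2/2$. Suppressing the dependence on $a$ and $x$, put
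\[
\gamma=\kappa_{3a}x/\sqrt n,\qquad\theta=1+\gamma,\qquad
\lambda=(1-\gamma/2)x/\sqrt n,
\]
so that $|\gamma|\le\epsilon$. Finally, let
\[
W_a(x)=\theta\Big(\sum_{k=1}^n\xi(\lambda Y_{ka})-\frac{x^2}2\Big),\quad
M_a(x)=\ep e^{W_a(x)},\quad
\chi_a(x,s)=\frac{\ep e^{(1+\ii s)W_a(x)}}{M_a(x)}.
\]

\begin{lemma}\label{transform}
(i). $M_a(x)=(1+o(1))\sqrt{\pi/2}\,xG(t)\omega_a(x)=\exp\{-x^2/2+o(x^2)\}$.

(ii). For $|s|\le1$,
$\log\chi_a(x,s)=-s^2x^2/2+O^*(\epsilon s^2x^2+\epsilon^2|s|x^2)$. In particular,
$|\chi_a|+|\nabla\chi_a|\le Ce^{-s^2x^2/3}$.

(iii). Let $x/2\le x'\le\min(2x,L)$. Let $z,z'$ have real parts in $[1/2,1]$, where
$z'=0$ is also allowed. If $\zeta=\max(1,|z|,|z'|)\le1/\epsilon$, then
\[
|\ep e^{zW_a(x)+z'W_b(x')}|\le\exp\Big\{\mathrm{Re}\Big[\Big(\frac{z^2}2-z\Big)x^2
+\Big(\frac{z'^2}2-z'\Big)x'^2+zz'r_{ab}xx'\Big]+C\zeta^3\epsilon x^2\Big\}.
\]
\end{lemma}

\noindent{\bf Proof.} Drop the index $a$. Let $f$ range over a bounded family of
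Schwartz functions. Expand $f$ to order five on $\{|\Lambda Y|\le1\}$ and to order
two on the complement. For any $0<\lambda\le2\Lambda$ this gives
\begin{equation}\label{taylor}
\ep f(\lambda Y)=f(0)+\frac{f''(0)}2\lambda^2
+\sum_{j=3}^5\frac{f^{(j)}(0)}{j!}\kappa_j\lambda^j+O(\lambda^2\epsilon^4).
\end{equation}
We apply this to $\varphi(w,\lambda)=\ep e^{w\xi(\lambda Y)}$, for
$1/4\le\mathrm{Re}\,w\le2$ and $|\mathrm{Im}\,w|\le2$. The derivatives
$h_j(w)=f^{(j)}(0)$ of $f=e^{w\xi}$ are
\[
h_2=w^2-w,\quad h_3=w^3-3w^2,\quad h_4=w^4-6w^3+3w^2,\quad h_5=w^5-10w^4+15w^3.
\]
Formula (\ref{taylor}) also applies to $\partial_w^jf$ and $u\partial_u\partial_w^jf$.
So its remainder keeps the same order after up to three derivatives in $w$ and one
application of $\lambda\partial_\lambda$.

(i). Let $\gamma_j=\kappa_j(x/\sqrt n)^{j-2}=O(\epsilon^{j-2})$. Up to
$O(\epsilon^4)$, the terms $j=2,3,4,5$ contribute to
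$n(\varphi(\theta,\lambda)-1)/x^2$ the respective amounts
\[
\frac\gamma2-\frac{3\gamma^3}8,\qquad-\frac\gamma3+\frac{\gamma^3}2,\qquad
-\frac{\gamma_4}{12}-\frac{\gamma\gamma_4}6,\qquad\frac{\gamma_5}{20}.
\]
In particular $n(\varphi-1)^2=O(x^2\epsilon^4)=o(1)$, and
\[
\log M=n\log\varphi-\frac{\theta x^2}2
=x^2\Big(-\frac12-\frac\gamma3-\frac{\gamma_4}{12}+\frac{\gamma^3}8
-\frac{\gamma\gamma_4}6+\frac{\gamma_5}{20}\Big)+o(1).
\]
Substituting $x=t\{1-t^2/(2n)+O(n^{-1}+\epsilon^4)\}$ turns the right side into
\[
-\frac{t^2}2-\frac{\kappa_3t^3}{3\sqrt n}+\frac{(6-\kappa_4)t^4}{12n}
+\frac{d\,t^5}{n^{3/2}}+o(1).
\]
Now use (\ref{G}).

(ii). Let $\psi=n\log\varphi$. Since $n\lambda^4=O(x^2\epsilon^2)$,
\[
\psi(w,\lambda)=n\lambda^2\{h_2(w)/2+h_3(w)\kappa_3\lambda/6\}+O(x^2\epsilon^2),
\]
and this may be differentiated as above. We have $\nabla\theta=\gamma$ and
$\nabla\lambda=O(\lambda)$. In $\psi_w(\theta,\lambda)$ the terms linear in $\gamma$
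cancel, by the choice of $\theta$ and $\lambda$. Hence
\[
\psi_w(\theta,\lambda)=x^2/2+O^*(x^2\epsilon^2),\qquad
\theta^2\psi_{ww}(\theta(1+\ii s),\lambda)=x^2+O^*(x^2\epsilon).
\]
Apply Taylor's formula in $s$, with integral remainder, to
$\log\chi=\psi(\theta(1+\ii s),\lambda)-\psi(\theta,\lambda)-\ii s\theta x^2/2$.
This gives the expansion. The bound follows because $\epsilon^2x\le\eta^2$.

(iii). The partial derivatives of order $j\le3$ of
$\exp\{\theta z\xi(u)+\theta'z'\xi(u')\}$ are at most $C\zeta^j$ in modulus. So this
function differs from its quadratic Taylor polynomial by at most
$C\zeta^3\{u^2(1\wedge|u|)+u'^2(1\wedge|u'|)\}$. By (\ref{holder}), its expectation
at $(\lambda Y_a,\lambda'Y_b)$ is $1+y$, where
\[
ny=(z^2-z)x^2/2+(z'^2-z')x'^2/2+zz'r_{ab}xx'+O(\zeta^3\epsilon x^2).
\]
Also $n|y|^2\le C\zeta^4\epsilon^2x^2\le C\zeta^3\epsilon x^2$. The claim follows
from $|1+y|\le\exp(\mathrm{Re}\,y+|y|^2/2)$. \qed

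\begin{lemma}\label{lin}
$W_a(x)\ge0$ implies $T_a\ge t$. For each $\delta>0$ there is $c>0$ such that
\[
\pr(T_a\ge t,\ W_a(x)<-\delta)\le e^{-cx}M_a(x).
\]
\end{lemma}

\noindent{\bf Proof.} Drop $a$, and put $S=\sum_kY_k$, $V^2=\sum_kY_k^2$ and
$Q=\lambda^2V^2$. We have $\{T\ge t\}=\{S\ge xV,\ V>0\}$ and
\[
W/\theta=\lambda(S-xV)-(\sqrt Q-x)^2/2.
\]
This proves the first claim. For the second, we split the event according to $Q$.

Suppose that $x/2\le\sqrt Q\le2x$. Then $(\sqrt Q-x)^2\le|Q-x^2|/3$. On the event
in question we have $W\ge-|Q-x^2|/5$ and $|Q-x^2|\ge\sqrt\delta\,x$. Its indicator
is therefore at most
\[
e^{-\sqrt\delta x/20}\big\{e^{W+(Q-x^2)/4}+e^{W-(Q-x^2)/4}\big\}.
\]
For $f(u)=e^{\theta\xi(u)}(e^{\pm u^2/4}-1)$, formula (\ref{taylor}) gives
\[
n\ep f(\lambda Y)=\pm n\lambda^2(1+\theta\kappa_3\lambda)/4+O(x^2\epsilon^2)
=\pm x^2/4+O(x^2\epsilon^2).
\]
As $\varphi=\varphi(\theta,\lambda)=1+O(\epsilon^2)$, it follows that
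\[
\ep e^{W\pm(Q-x^2)/4}=M\{1+\ep f(\lambda Y)/\varphi\}^ne^{\mp x^2/4}
\le Me^{Cx^2\epsilon^2}=Me^{o(x)}.
\]
This settles the first case.

Let $\lambda_0=x/\sqrt n$. If $\sqrt Q<x/2$, then $V^2\le n/3$. By (\ref{taylor}),
\[
\pr(V^2\le n/3)\le e^{x^2}(\ep e^{-3\lambda_0^2Y^2})^n\le e^{-x^2}.
\]
If $\sqrt Q>2x$, then $V^2\ge3n$. The number $n_*$ of indices $k$ with
$|\lambda_0Y_k|>1$ is binomial with mean at most $x^2\epsilon^4$. Hence
$\pr(n_*\ge x^2/16)\le(16e\epsilon^4)^{x^2/16}\le e^{-x^2}$. If $n_*<x^2/16$ and
$S\ge xV$, the Cauchy--Schwarz inequality gives
\[
S':=\sum_kY_kI\{|\lambda_0Y_k|\le1\}\ge3xV/4\ge1.29\,x\sqrt n.
\]
By (\ref{holder}), $\ep e^{\lambda_0S'}\le\exp(x^2/2+C\epsilon x^2)$. So the last
event has probability at most $e^{-3x^2/4}$. These bounds suffice, since
$M=e^{-x^2/2+o(x^2)}$. \qed

\subsection{Proof of Proposition \ref{lln}}

Fix $\delta\in(0,1)$; constants may now depend on it. Choose smooth functions with
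\[
I\{y\ge\delta\}\le\phi_-(y)\le I\{y\ge0\},\qquad
I\{y\ge-\delta\}\le\phi_+(y)\le I\{y\ge-2\delta\}.
\]
By Lemma \ref{lin},
\begin{equation}\label{sandwich}
\phi_-(W_a(x))\le I\{T_a\ge t\}\le\phi_+(W_a(x))+I\{T_a\ge t,\ W_a(x)<-\delta\}.
\end{equation}
Let $\phi$ be either of $\phi_\pm$. Then $\hat\phi(s)=\int e^{-(1+\ii s)y}\phi(y)\,dy$
is a Schwartz function, and $|\log\hat\phi(0)|\le2\delta$. By Fourier inversion,
\begin{equation}\label{F}
F_a(x):=\frac{\sqrt{2\pi}\,x\omega_a(x)}{M_a(x)}\phi(W_a(x))
=\frac{x\omega_a(x)}{\sqrt{2\pi}}\int\hat\phi(s)\frac{e^{(1+\ii s)W_a(x)}}{M_a(x)}\,ds.
\end{equation}
Take expectations in (\ref{F}). For $|s|\le1$, use Lemma \ref{transform}(ii) and
dominated convergence in the variable $sx$. For $1<|s|\le L^{1/4}$, we have
$|s|\epsilon\to0$, and Lemma \ref{transform}(iii) gives $|\chi_a|\le e^{-x^2/4}$. For
larger $|s|$, use $|\chi_a|\le1$ and $\int_{|s|>L^{1/4}}|\hat\phi|\le CL^{-10}$.
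Together with Lemma \ref{transform}(i), this gives
\begin{equation}\label{EF}
\ep F_a(x)=(1+o(1))\hat\phi(0)\omega_a(x),\qquad
F_a(x)=(2+o(1))\frac{\phi(W_a(x))}{G(t)},
\end{equation}
with deterministic $o(1)$ terms. Part (i) follows from (\ref{sandwich}), (\ref{EF})
and Lemma \ref{lin}, because $\delta$ is arbitrary.

For part (ii) we may assume that $\bar t>t_0$. Let
$t_j=\min\{(t_0^2+j\delta)^{1/2},\bar t\}$ and $x_j=x(t_j)$ for $0\le j\le J$, where
$J\le CL^2$ is the first index with $t_J=\bar t$. By (\ref{G}),
$G(t_j)/G(t_{j+1})\to e^{\delta/2}$, except that the last ratio may be smaller. Also
$x_J^2\le(2+o(1))\log m$, since $mG(\bar t)\to\infty$. Put
\[
\Xi(x)=\frac1{2m}\sum_a\{F_a(x)-\ep F_a(x)\}.
\]
We shall prove that
\begin{equation}\label{max}
\ep\max_{0\le j\le J}|\Xi(x_j)|\to0.
\end{equation}
In Steps 1--3, $x,x'\in[x_j,x_{j+1}]$ and $\nabla'=x'\partial/\partial x'$. Call a
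pair $(a,b)$ \emph{close} if $|r_{ab}|>\eta^2/L^2$, and \emph{distant} otherwise.
There are $O(m^{1+\rho})$ close pairs. We use repeatedly that
$\omega_a+|\nabla\omega_a|\le m^{o(1)}$, and that
$m^{-1}\sum_a\max_{[x_0,x_J]}\omega_a\le C$ by (\ref{env}).

\medskip\noindent\emph{Step 1. The joint transform of a distant pair.}
Let
\[
\chi_{ab}(s,s')=\frac{\ep e^{(1+\ii s)W_a(x)+(1+\ii s')W_b(x')}}{M_a(x)M_b(x')}.
\]
For $|s|\le1$, put $w=\theta(1+\ii s)$, $\varphi=\varphi(w,\lambda)$ and
$v_a(x,s)=\sqrt n(e^{w\xi(\lambda Y_a)}/\varphi-1)$. These variables are centered and
the rows of the sample are independent. So, for $|s|,|s'|\le1$,
\begin{equation}\label{joint}
\chi_{ab}(s,s')=\chi_a(x,s)\chi_b(x',s')(1+B/n)^n,\qquad
B=\ep\,v_a(x,s)v_b(x',s').
\end{equation}
With $f(u)=e^{w\xi(u)}-1-wu$, write $v_a=\beta_aY_a+g_a$, where
\[
\beta_a=\sqrt n\,w\lambda/\varphi=O^*(x),\qquad
g_a=\sqrt n\{f(\lambda Y_a)-\ep f(\lambda Y_a)\}/\varphi.
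\]
The quadratic coefficient of $f$ is $w(w-1)/2$, which is the cancellation
(\ref{cancel}). Thus
\[
|f|+|u\partial_uf|\le C|u|\{|w-1|(1\wedge|u|)+(1\wedge|u|)^2\},\qquad
|\partial_wf|\le C|u|(1\wedge|u|).
\]
Moreover $|w-1|\le\epsilon+2|s|$, $|\nabla w|\le2\epsilon$ and
$\varphi=1+O^*(\lambda^2)$. Write $\|\cdot\|$ for the $L^2(\pr)$ norm, and let
$U=1+(|s|+|s'|)x_j$. By (\ref{holder}),
\begin{equation}\label{g}
\|g_a\|+\|\nabla g_a\|\le Cx(\epsilon^2+\epsilon|s|)\le C\eta(x_j/L)^{1/2}U.
\end{equation}

For any $g\in L^2(\pr)$, let $\mathcal E=\{a:|\ep Y_ag|>2\eta L^{-1}\|g\|\}$. Choose
$z_a$ of modulus one with $z_a\ep Y_ag\ge0$. The Cauchy--Schwarz inequality for $g$
and $\sum_{a\in\mathcal E}z_aY_a$ gives
\[
4\eta^2L^{-2}|\mathcal E|^2\le\sum_{a,a'\in\mathcal E}|r_{aa'}|
\le\eta^2L^{-2}|\mathcal E|^2+Cm^{1+\rho}.
\]
Hence $|\mathcal E|\le CL^2m^{(1+\rho)/2}$. Call a distant pair \emph{regular} at
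$(x,s,x',s')$ if $a$ is outside the sets $\mathcal E$ of $g_b$ and $\nabla'g_b$, and
$b$ is outside those of $g_a$ and $\nabla g_a$. At each point $(x,s,x',s')$, at most
$m^{2-c}$ distant pairs are not regular. Now
\[
B=\beta_a\beta_br_{ab}+\beta_a\ep Y_ag_b+\beta_b\ep Y_bg_a+\ep g_ag_b.
\]
Let $\bar B=|B|+|\nabla B|+|\nabla'B|+|\nabla\nabla'B|$. By (\ref{g}) and $U\le3x_j$,
\begin{equation}\label{B}
\bar B\le C\eta^2(x_j/L)U^2\ \mbox{ for regular pairs},\qquad
\bar B\le C\eta x_j^2\ \mbox{ for all distant pairs}.
\end{equation}

\medskip\noindent\emph{Step 2. The main part of the covariance.}
By (\ref{F}),
\[
\Cov(F_a(x),F_b(x'))=\frac{xx'\omega_a(x)\omega_b(x')}{2\pi}
\iint\hat\phi(s)\hat\phi(s')\{\chi_{ab}-\chi_a\chi_b\}\,ds\,ds'.
\]
Let $A(x,x')$ be the part of $\Cov(\Xi(x),\Xi(x'))$ that comes from distant pairs
and from $|s|,|s'|\le1$. It is a smooth function of $(x,x')$. The function
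$(1+B/n)^n-1$ and its images under $\nabla$, $\nabla'$ and $\nabla\nabla'$ are at
most $\bar Be^{2\bar B}$ in modulus. Differentiate under the integral sign, and use
(\ref{joint}) and Lemma \ref{transform}(ii). This bounds $|\nabla\nabla'A|$ by
\[
\frac{Cx_j^2}{m^2}\iint_{[-1,1]^2}e^{-(s^2+s'^2)x_j^2/3}\sum_{\rm distant}
(\omega_a+|\nabla\omega_a|)(\omega_b+|\nabla'\omega_b|)\bar Be^{2\bar B}\,ds\,ds'.
\]
At each $(s,s')$, split the sum into the regular pairs and the others, and apply
(\ref{B}). Each of the other terms is at most $m^{o(1)}$, and there are at most
$m^{2-c}$ of them. For the regular pairs, note that
\[
x_j^2\iint U^2\exp\{C\eta^2U^2-(s^2+s'^2)x_j^2/3\}\,ds\,ds'\le C.
\]
The same argument applies to $A$ itself. With
$\bar\omega=m^{-1}\sum_a(\omega_a+|\nabla\omega_a|)$, we obtain
\begin{equation}\label{A}
|\nabla\nabla'A|\le C\eta^2(x_j/L)\bar\omega(x)\bar\omega(x')+Cm^{-c},\qquad
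|A|\le C\eta^2+Cm^{-c}.
\end{equation}

\medskip\noindent\emph{Step 3. The rest of the covariance.}
We claim that
\begin{equation}\label{rest}
|\Cov(\Xi(x),\Xi(x'))-A(x,x')|\le Ce_j,\qquad
e_j=\frac1{mG(t_j)}+x_j^{-8}+m^{-c}.
\end{equation}
By (\ref{EF}), the pairs with $a=b$ contribute at most $C/(mG(t_j))$.

Every other close pair has $r_{ab}\le r$. Use $\phi(y)\le Ce^{y/(1+r)}$ and Lemma
\ref{transform}(iii) with $z=z'=1/(1+r)$. This gives
\[
\ep F_a(x)F_b(x')\le\exp\{x_j^2-x_j^2/(1+r)+o(x_j^2)\}\le m^{2r/(1+r)+o(1)}.
\]
The product of the means is at most $m^{o(1)}$. These pairs therefore contribute at
most $m^{\rho-1+2r/(1+r)+o(1)}\le m^{-c}$.

It remains to treat distant pairs with $|s|\vee|s'|>1$. If $|s|\vee|s'|\le L^{1/4}$,
Lemma \ref{transform}(iii) gives $|\chi_{ab}|+|\chi_a\chi_b|\le2e^{-x_j^2/4}$.
Otherwise we use $|\chi_a\chi_b|\le1$ and $|\chi_{ab}(s,s')|\le\chi_{ab}(0,0)$. By
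(\ref{joint}) and (\ref{B}), $\chi_{ab}(0,0)$ is at most $C$ if the pair is regular at
$(x,0,x',0)$, and at most $m^{o(1)}$ if it is not. The total contribution is at most
$Cx_j^2(e^{-x_j^2/4}+L^{-10})+m^{-c}$. This proves (\ref{rest}).

\medskip\noindent\emph{Step 4. Summing the increments.}
The double difference of $A$ over the square $[x_j,x_{j+1}]^2$ is the integral of
$\nabla\nabla'A/(xx')$. So (\ref{A}) and (\ref{rest}) yield
\[
\|\Xi(x_{j+1})-\Xi(x_j)\|\le C\eta\int_{x_j}^{x_{j+1}}
\Big(\frac xL\Big)^{1/2}\bar\omega(x)\frac{dx}x+C\sqrt{e_j},\qquad
\|\Xi(x_0)\|\le C\eta+C\sqrt{e_0}.
\]
Since $\log\omega_a$ is a polynomial in $t$ of degree at most five, the total
variation of $\omega_a$ on $[x_0,x_J]$ is at most five times its maximum there. By
(\ref{env}),
\[
\int_{x_0}^{x_J}\Big(\frac xL\Big)^{1/2}\bar\omega(x)\frac{dx}x
\le\frac7m\sum_a\max_{[x_0,x_J]}\omega_a\le C.
\]
The $G(t_j)$ decrease geometrically and $x_j^2\ge c(x_0^2+j)$. Hence
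\[
\sum_{j<J}\sqrt{e_j}\le C\{(mG(\bar t))^{-1/2}+x_0^{-2}+L^2m^{-c/2}\}\to0.
\]
The triangle inequality now gives (\ref{max}).

By Lemmas \ref{transform}(i) and \ref{lin},
\[
\sum_{j\le J}\frac1{mG(t_j)}\sum_a\pr(T_a\ge t_j,\ W_a(x_j)<-\delta)
\le C\sum_{j\le J}x_je^{-cx_j}\to0.
\]
Combine this with (\ref{sandwich}), (\ref{EF}) and (\ref{max}), and recall that $\Pi$
is bounded on $[0,\bar t]$. Uniformly in $j$,
\[
e^{-2\delta}\Pi(t_j)-o_{\pr}(1)\le\frac{\alpha N(t_j)}{mG(t_j)}
\le e^{2\delta}\Pi(t_j)+o_{\pr}(1).
\]
On $[t_j,t_{j+1}]$ the function $N$ is monotone and $G$ changes by a factor of at
most $e^\delta$. By (\ref{elem}), $\Pi$ changes by a factor $1+o(1)$. Since $\delta$
is arbitrary, part (ii) follows. \qed

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor}}

The definition of the B-H method gives
\begin{equation}\label{bh1}
\FDP=\frac{N(\hat t)}{R\vee1}=\frac{\alpha N(\hat t)}{mG(\hat t)},
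\end{equation}
and, for every $t\ge0$,
\begin{equation}\label{bh2}
\mathrm{Card}\{i:|T_i|\ge t\}\ge mG(t)/\alpha\quad\Longrightarrow\quad
R\ge mG(t)/\alpha\ \mbox{ and }\ \hat t\le t.
\end{equation}

\noindent\emph{Theorem \ref{main}(i).} Here $L=2\sqrt{\log m}\ge G^{-1}(\alpha/m)$.
Condition (C3) implies that, for all $t\le L$,
\begin{equation}\label{swap}
\sum_{i\in\Hn}\max_{u\le t}K_i(u)\le C\max_{u\le t}\sum_{i\in\Hn}K_i(u).
\end{equation}
Indeed, in case (a), (\ref{elem}) shows that $K_i(u)$ is within constant factors of
the nondecreasing function $\cosh(\kappa_{3i}u^3/(3\sqrt n))$. In case (b), $K_i$ is
monotone, so its maximum is at most $K_i(0)+K_i(t)$. In case (c), treat each law
separately.

We may assume that $1\le b_m\le m$. Let $\bar t$ be the smaller of
$G^{-1}(\alpha b_m/m)$ and $\inf\{t\le L:\Pi(t)\ge2\}$, with $\inf\emptyset=\infty$.
By (\ref{swap}), Proposition \ref{lln}(ii) applies. If $\bar t=G^{-1}(\alpha b_m/m)$,
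then $R\ge b_m$ implies $\hat t\le\bar t$. Otherwise $\Pi(\bar t)=2$, and then
(\ref{bh2}) gives $\hat t\le\bar t$ with probability tending to one. The first claim
follows from (\ref{bh1}). If $R\to\infty$ in probability, choose $b_m\to\infty$ with
$\pr(R\ge b_m)\to1$. Bounded convergence then gives (\ref{fdr}).

For the coordinates counted by $m_*$, uniform integrability gives
$\hat s_i/\sigma_i\to1$ in probability, uniformly in $i$. With Chebyshev's inequality,
$\pr(|T_i|\ge2\sqrt{\log m})\to1$ uniformly. By Markov's inequality, at least half of
these events occur with probability tending to one. Thus, by (\ref{bh2}),
\begin{equation}\label{signal}
\pr(R\ge m_*/2)\to1\quad\mbox{if}\quad G^{-1}(\alpha m_*/(2m))\le2\sqrt{\log m}.
\end{equation}
This proves the last claim of (i).

\medskip\noindent\emph{Theorem \ref{main}(ii).} We use a weighted version of the
martingale of Storey, Taylor and Siegmund (2004). Let $u_j=G^{-1}(\alpha j/m)$. By
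(\ref{G}), $u_1^2-u_j^2=O(1)$ for fixed $j$. So by (\ref{elem}) we can choose integers
$b=b_m\to\infty$ so slowly that $K_i(u_j)/K_i(u_b)\to1$ uniformly in $i$ and $j\le b$.
By Proposition \ref{lln}(i), for $j\le b$,
\[
\mathcal M_j:=\frac\alpha m\sum_{i\in\Hn}K_i(u_b)
\frac{I\{|T_i|\ge u_j\}}{\pr(|T_i|\ge u_j)}=(1+o(1))\frac{N(u_j)}j,
\]
where the $o(1)$ term has a deterministic bound. Let $\mathcal F_j$ be generated by
the non-null data and by $I\{|T_i|\ge u_l\}$ for $i\in\Hn$, $j\le l\le m$. By
independence, $(\mathcal M_j,\mathcal F_j)$ is a martingale as $j$ decreases from $b$
to $1$. Moreover $R\vee1$ is a stopping time, and $\{R<b\}\in\mathcal F_b$. Optional
stopping gives
\[
\ep[\FDP;\,R<b]=(1+o(1))\,\ep[N(u_b)/b;\,R<b].
\]
On $\{R<b\}$ we have $N(u_b)<b$ and $\Pi(\hat t)=(1+o(1))\Pi(u_b)$. The mean of
$N(u_b)/b$ is $(1+o(1))\Pi(u_b)$, and its variance is at most $1/b$ times its mean.
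Hence $1\wedge(N(u_b)/b)-1\wedge\Pi(u_b)\to0$ in probability, and
\[
\ep[\FDP;\,R<b]=\ep[1\wedge\Pi(\hat t);\,R<b]+o(1).
\]
Part (i) gives the same relation on $\{R\ge b\}$. \qed

\medskip\noindent\emph{Corollary \ref{cor}.} Take
$L^2=\min\{4\log m,(4c_0+1)\ell_n\}$, so that $n\Lambda^q=O(1)$. Uniform
integrability gives $\max_i\ep|Y_i|^q(1\wedge|\Lambda Y_i|)\to0$. This implies (C2)
and (C3)(a). It also implies that $n\Lambda^j(\kappa_{ji}-\ep Y_i^j)\to0$ for
$3\le j\le q$, and that $n\Lambda^j\kappa_{ji}\to0$ for $q<j\le5$. So the $K_i$ are
uniformly bounded on $[0,L]$, and uniformly on this interval
\begin{equation}\label{scale}
\Pi(t)=\Gamma_q(t^2/(2\ell_n))+o(1),\qquad-\log G(t)=t^2/2+o(\ell_n).
\end{equation}
The functions $\Gamma_q$ are uniformly bounded and equicontinuous on compact sets.
Passing to a subsequence, we may assume that they converge locally uniformly to some
$\Gamma$. Then $\Gamma(0)\le\alpha$, and $\Gamma(v)$ is a convex function of $v^{q/2}$.

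For (ii), choose $c'<c_0$ with $\Gamma(c')>1$, and let $\bar t=(2c'\ell_n)^{1/2}\le L$.
Then $mG(\bar t)/(m_1\vee1)\to\infty$. By Proposition \ref{lln}(ii) and (\ref{bh2}),
$R\ge mG(\bar t)/\alpha$ with probability tending to one. Hence
$\FDP\ge1-m_1/R\to1$ in probability.

For (i) and (iii), put $\hat v=\hat t^2/(2\ell_n)$. In case (i), let
$\bar t=G^{-1}(\alpha m_*/(2m))$, which is at most $L$ by (\ref{G}). Then
(\ref{signal}), (\ref{scale}) and Proposition \ref{lln}(ii) give
\[
\hat v\le c_0+o_{\pr}(1),\qquad\FDP=\Gamma(\hat v)+o_{\pr}(1).
\]
In case (iii), $L=2\sqrt{\log m}$ for large $n$, so Theorem \ref{main} applies, and
$\hat v\le c_0+o(1)$.

In both cases, fix $\iota>0$. On $\{\hat v\le c_0-\iota\}$ we have
$R\ge(m_1\vee1)e^{\iota\ell_n/2}$ for large $n$. On this event, therefore,
$\FDP=1+o(1)$ and $\Gamma(\hat v)=1+o_{\pr}(1)$. So any weak limit point $v$ of
$\hat v$ almost surely satisfies either $v=c_0$, or $v<c_0$ and $\Gamma(v)=1$. In the
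second case convexity gives $\Gamma(c_0)>1$. Hence
$1\wedge\Gamma(\hat v)\to1\wedge\Gamma(c_0)$ in probability. This proves (i), and with
(\ref{fdr}) it proves (iii). \qed

\subsection{Proof of Theorem \ref{sharp}}

Let $Z_0\sim N(0,1)$ and $z_0=\sqrt{2\log2}$. Put $Z=|Z_0|$ if $|Z_0|\le z_0$, and
$Z=-|Z_0|$ otherwise. Then $\ep Z=0$ and $\ep Z^3=\ep Z(Z^2-z_0^2)<0$. By
(\ref{cancel}), we can fix $a_0>0$ with $\ep e^{\xi(a_0Z)}>1$. In this proof
$x=\sqrt{\log m}$ and $\lambda=x/\sqrt n$, and $t$ is defined by $x(t)=x$.

Let $\varsigma$ be a symmetric random variable. If $q=6$, take $|\varsigma|=1$. If
$q<6$, take $|\varsigma|=a_0/\lambda$ with probability $1/n$, and $|\varsigma|=1$
otherwise. Let $Z_1,\ldots,Z_m$ be independent copies of $Z$, independent of
$\varsigma$, and set
\[
X_i=\mu_i+\varsigma Z_i,\qquad\mu_i=I\{i\le\log m\}.
\]
The errors $\varsigma Z_i$ are uncorrelated, and each has the law of $\varsigma Z_0$.
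This law is $N(0,1)$ when $q=6$. Its $q$th absolute moment is bounded, because
$n\lambda^q\to c_0^{q/2}$. Also $\sigma_i^2=1+O(x^{-2})$, so $m_*=m_1$ for large $n$.
We have $\kappa_{3i}=d_i=0$ and $\kappa_{4i}\ge3-O(x^{-2})$. Hence
$\sup_{t\le L}\Pi(t)\le\alpha+o(1)$.

Let $\varsigma_1,\ldots,\varsigma_n$ be the multipliers of the $n$ rows. For a fixed
integer $D\ge1$, define an event $\mathcal A_D$ as follows. If $q=6$, it is
$\{D\sqrt n\le\sum_k\varsigma_k\le2D\sqrt n\}$. If $q<6$, it is the event that exactly
$D$ multipliers equal $a_0/\lambda$, while the others are $\pm1$ and have their sum in
$[0,\sqrt n]$. In both cases $\pr(\mathcal A_D)$ has a positive limit.

Condition on multipliers in $\mathcal A_D$, and write $\pr_\varsigma$ and
$\ep_\varsigma$ for the conditional probability and expectation. For a null
coordinate $i$, let $W=\sum_k\xi(\lambda X_{ki})-x^2/2$. As in Lemma \ref{lin},
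$W\ge0$ implies $T_i\ge t$. Taylor's formula gives
\[
\log\ep e^{\xi(\pm\lambda Z)}
=\pm\Big(\frac{|\ep Z^3|}3\lambda^3+\frac{\ep Z^5}{20}\lambda^5\Big)
-\frac{\lambda^4}4+O(\lambda^6).
\]
Here $n\lambda^6=O(1)$, and $\sqrt n\lambda^3\to c_0^{3/2}$ if $q=6$. In both cases,
therefore, for large $n$,
\begin{equation}\label{mgf}
\ep_\varsigma e^W\ge\exp\{c_1D-C_1-x^2/2-x^4/(4n)\},
\end{equation}
where $c_1,C_1>0$ do not depend on $D$.

Let $\tilde\pr$ have density $e^W/\ep_\varsigma e^W$ with respect to $\pr_\varsigma$.
The summands of $W$ remain independent under $\tilde\pr$. A summand with
$\varsigma_k=\pm1$ has mean $\lambda^2/2\mp\lambda^3\ep Z^3/2+O(\lambda^4)$, variance
$\lambda^2(1+o(1))$ and third absolute moment $O(\lambda^3)$. There are at most $D$
other summands, and their law is fixed and has all moments. So $W$ has variance
$x^2(1+o(1))$, and the third absolute central moments of the summands add up to
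$o(x^2)$. Since $n\lambda^4=O(x)$, the mean of $W$ is at most $Cx$ in absolute value
for large $n$, with $C$ independent of $D$. The Berry--Esseen theorem, whose error is
$o(1/x)$ here, gives $\tilde\pr(0\le W\le1)\ge c_2/x$ for large $n$, with $c_2>0$
independent of $D$. Consequently
\[
\pr_\varsigma(T_i\ge t)\ge e^{-1}c_2x^{-1}\ep_\varsigma e^W.
\]
On the other hand, (\ref{student}) gives
\[
G_\Psi(t)\sim\sqrt{2/\pi}\;x^{-1}(1-x^2/n)^{n/2}\le x^{-1}\exp\{-x^2/2-x^4/(4n)\}.
\]
By (\ref{mgf}), we can fix $D$ so that $\pr_\varsigma(T_i\ge t)\ge3G_\Psi(t)/\alpha$
on $\mathcal A_D$ for all large $n$.

Given the multipliers, $N(t)$ is binomial. Also $m_0/m\to1$ and
$mG_\Psi(t)=m^{1/2+o(1)}$. So $N(t)\ge mG_\Psi(t)/\alpha$ with conditional probability
tending to one, uniformly on $\mathcal A_D$. In that event (\ref{bh2}) gives
\[
\FDP\ge1-m_1/R\ge1-m^{-1/2+o(1)}.
\]
This proves the main claim, with $p_0=\lim\pr(\mathcal A_D)$.

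Finally, let $q<6$. With probability tending to $e^{-1}$, all the multipliers are
$\pm1$. Conditionally on this event, the sample comes from the population with
$N(0,1)$ errors, and $\log m=o(n^{2/3})$. Theorem \ref{main}(i) then gives
$\FDP\to\alpha$ in conditional probability. \qed

\begin{thebibliography}{99}\small

\bibitem{bh} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery
rate: a practical and powerful approach to multiple testing.
\emph{J. Roy. Statist. Soc. Ser. B} {\bf 57}, 289--300.

\bibitem{csz} Chang, J., Shao, Q.-M. and Zhou, W.-X. (2016). Cram\'er-type moderate
deviations for Studentized two-sample $U$-statistics with applications.
\emph{Ann. Statist.} {\bf 44}, 1931--1956.

\bibitem{das} Das, D. (2026). High-dimensional Edgeworth expansion and bootstrap
coverage for componentwise self-normalized sums. arXiv:2612.33613.

\bibitem{fhy} Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous
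hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied?
\emph{J. Amer. Statist. Assoc.} {\bf 102}, 1282--1288.

\bibitem{jsw} Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized
Cram\'er-type large deviations for independent random variables.
\emph{Ann. Probab.} {\bf 31}, 2167--2215.

\bibitem{jsz} Jing, B.-Y., Shao, Q.-M. and Zhou, W. (2004). Saddlepoint approximation
for Student's $t$-statistic with no moment conditions.
\emph{Ann. Statist.} {\bf 32}, 2679--2711.

\bibitem{ls} Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized
bootstrap in large-scale $t$-tests with false discovery rate control.
\emph{Ann. Statist.} {\bf 42}, 2003--2025. arXiv:1310.4371.

\bibitem{sg} Sang, H. and Ge, L. (2017). Further refinement of self-normalized
Cram\'er-type moderate deviations. \emph{ESAIM Probab. Stat.} {\bf 21}.
arXiv:1309.5433.

\bibitem{s97} Shao, Q.-M. (1997). Self-normalized large deviations.
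\emph{Ann. Probab.} {\bf 25}, 285--328.

\bibitem{s99} Shao, Q.-M. (1999). A Cram\'er type large deviation result for
Student's $t$-statistic. \emph{J. Theoret. Probab.} {\bf 12}, 385--398.

\bibitem{sts} Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control,
conservative point estimation and simultaneous conservative consistency of false
discovery rates: a unified approach.
\emph{J. Roy. Statist. Soc. Ser. B} {\bf 66}, 187--205.

\bibitem{wang} Wang, Q. (2005). Limit theorems for self-normalized large deviation.
\emph{Electron. J. Probab.} {\bf 10}, 1260--1285.

\bibitem{wei} Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg
procedure under Gaussian dependence. arXiv:2611.40273.

\bibitem{wgz} Wu, W., Guo, X. and Zhou, W.-X. (2026). Cram\'er-type Gaussian and
bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.

\end{thebibliography}

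\end{document}
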